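\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbf{C}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
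\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}

\title{Approximating quantum channels with small Kraus rank\\ under repeated use}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lancien and Winter showed that a quantum channel on a $d$-dimensional system, used once and without a reference system, can be imitated with order $d\log d$ Kraus operators. We ask what happens when it is used many times in a row, still without a reference system and at a fixed accuracy in trace norm. The triangle inequality gives no compression beyond about $\sqrt d$ uses. We prove that every unital channel has a substitute with order $d\log^2d$ Kraus operators which stays accurate for \emph{any} number of uses, even if arbitrary unital channels are applied in between. For a general channel, order $d\log^2(dT)$ Kraus operators reproduce the first $T$ powers. Both facts follow from a bound on the total error in terms of entropy production. The picture changes if non-unital operations may be inserted: for even $d$ and small constant error, the worst-case Kraus rank needed for $T$ uses is then $d\min(d,T)$, up to a factor logarithmic in $T$.
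\end{abstract}

\section{Introduction}

One time step in the evolution of an open quantum system is described by a quantum channel, that is, a completely positive and trace preserving (CPTP) map. Throughout, the system is a Hilbert space $\A$ of finite dimension $d\geq2$. We write $\cL(\A)$ for its linear operators, $\cD(\A)$ for its states, and $\cI$ for the identity channel. Any CP map on $\cL(\A)$ has the form
\[ \Phi(X)=\sum_{i=1}^mK_iXK_i^\dagger , \]
and the least possible $m$ is its Kraus rank $r_K(\Phi)\leq d^2$. For a channel, this is the dimension of the smallest environment that implements it. The dual map is $\Phi^*(Y)=\sum_iK_i^\dagger YK_i$. A channel $\cN$ is unital if $\cN(\Id)=\Id$. Logarithms are natural, $\|\cdot\|_p$ is the Schatten $p$-norm, and $D(\varrho\|\pi)=\tr\varrho(\log\varrho-\log\pi)$ is the relative entropy. The letter $C$ stands for universal constants, which may change from line to line.

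Lancien and Winter \cite{LW} proved that most of the environment is superfluous, as long as the input is not entangled with a reference system. For every channel $\cN$ there is a channel $\hN$ with order $d\log(d/\varepsilon)/\varepsilon^2$ Kraus operators whose output is $\varepsilon$-close to that of $\cN$ on every input state. They also observed that a full reference system in general rules out such a compression.

There is a second way to examine a channel closely, and it needs no reference system: one can apply it again. This is what happens to a channel that models a time step, or the noise between two gates. Small discrepancies can then add up. For instance, a small bias in the transition probabilities of a Markov chain can change its stationary distribution completely. So we ask:
\begin{quote}
\emph{How many Kraus operators does it take to imitate a channel that will be used many times in a row?}
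\end{quote}
We show that the compression can be chosen so that its error is controlled by the entropy the process produces, however many steps the process takes. A unital process produces at most $\log d$ entropy over its whole lifetime. As a result, a single compressed channel of nearly linear Kraus rank can stand in for a unital channel forever.

Section \ref{sec:background} makes the question precise and reviews related work. Section \ref{sec:results} states the results and examines their optimality, and Section \ref{sec:proofs} proves them. Section \ref{sec:applications} draws consequences, in particular for continuous time. Section \ref{sec:discussion} lists what remains open.

\section{Approximation under repeated use: definitions and known facts}
\label{sec:background}

For a single use, the error is measured as in \cite{LW} by
\[ \|\hN-\cN\|_{1\to1}=\max_{\varrho\in\cD(\A)}\|\hN(\varrho)-\cN(\varrho)\|_1 . \]
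For several uses, we have to say what may happen in between. Given a set $\mathfrak C$ of channels on $\A$, called controls, and $1\leq T\leq\infty$, we put
\[ \dist_{\mathfrak C,T}(\hN,\cN)=\sup\big\|\hN\cC_{t-1}\hN\cdots\cC_1\hN-\cN\cC_{t-1}\cN\cdots\cC_1\cN\big\|_{1\to1}, \]
where the supremum is over all finite $t\leq T$ and all $\cC_1,\ldots,\cC_{t-1}\in\mathfrak C$. This is a metric on channels. It describes an experimenter who knows both channels, prepares any state, applies any controls from $\mathfrak C$, and measures once at the end. The experimenter has no memory, quantum or classical, outside $\A$. We consider three sets of controls: the identity alone, the unital channels, and all channels. The second contains the unitaries, their mixtures, and the projective measurements whose outcome is discarded. The third also allows resetting part of the system.

Replacing one use at a time gives
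\begin{equation}\label{eq:telescope}
\dist_{\mathrm{all},T}(\hN,\cN)\leq T\,\|\hN-\cN\|_{1\to1}.
\end{equation}
The theorem of \cite{LW}, which extends the results of \cite{HLSW,Aubrun} on the fully randomizing channel $\cR_d(X)=(\tr X)\Id/d$, therefore yields Kraus rank of order $dT^2\log(dT/\varepsilon)/\varepsilon^2$. This exceeds $d^2$ once $T\geq\sqrt d$. We know of no earlier bound for general channels that avoids the loss in Equation \eqref{eq:telescope}. Other ways of economizing on the environment have been studied recently, such as randomized simulation with a small ancilla \cite{KK} and serving many uses from one closed bath \cite{Douglas}. They concern different resources from the Kraus rank of a fixed substitute.

The closest precedent is classical. Ahmadinejad, Peebles, Pyne, Sidford and Vadhan \cite{APPSV} introduced \emph{singular value approximation} of a doubly stochastic matrix $W$ by another one $\widehat W$. Up to normalization, it requires that
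\begin{equation}\label{eq:SV}
\forall\ x,y,\quad|\langle y,(\widehat W-W)x\rangle|\leq\delta\sqrt{\big(\|x\|^2-\|Wx\|^2\big)\big(\|y\|^2-\|W^\dagger y\|^2\big)} .
\end{equation}
They proved that this passes to products of any length with essentially the same $\delta$, and that it can be achieved with a nearly linear number of nonzero entries. See \cite{LWZ,Anand} for later constructions. We borrow the idea of measuring the error against a quantity that telescopes. But Equation \eqref{eq:SV} is a Euclidean estimate. Converting such an estimate to trace norm costs a factor $\sqrt d$, which would wipe out a compression to size $d/\delta^2$. In fact, the statement we are after is false for sparse stochastic matrices: after one step from a vertex, a sparse walk is far in total variation from the walk on the complete graph.

\section{Statement of the main results}
\label{sec:results}

We begin with unital channels, for which the number of uses plays no role.

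\begin{theorem}\label{th:unital}
Let $0<\varepsilon<1$ and let $\cN$ be a unital channel on $\A$. There is a unital channel $\hN$ with $r_K(\hN)\leq Cd\log^2d/\varepsilon^2$ such that
\[ \dist_{\mathrm{unital},\infty}(\hN,\cN)\leq\varepsilon . \]
In particular, $\|\hN^t-\cN^t\|_{1\to1}\leq\varepsilon$ for all $t\geq1$.
\end{theorem}

For a general channel that is simply iterated, time enters only through its logarithm.

\begin{theorem}\label{th:powers}
Let $0<\varepsilon<1$, let $T\geq1$ be an integer, and let $\cN$ be any channel on $\A$. There is a channel $\hN$ with $r_K(\hN)\leq Cd\log^2(dT)/\varepsilon^2$ such that
\[ \forall\ t\leq T,\quad\|\hN^t-\cN^t\|_{1\to1}\leq\varepsilon . \]
\end{theorem}

Neither theorem assumes a spectral gap, reversibility or a bound on the mixing time. At fixed $\varepsilon$, both are optimal up to the logarithms. Indeed, a channel of Kraus rank $m$ maps pure states to states of rank at most $m$, so its distance from $\cR_d$ is at least $2(1-m/d)$ already for one use, as in the lower bounds of \cite{LW}.

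The two theorems are instances of one inequality. For a full-rank state $\pi$ and a channel $\cN$, let
\[ w_\pi(\cN)=\min\{w\ :\ \cN(\pi)\leq e^w\pi\}\geq0 . \]
This vanishes exactly when $\cN$ fixes $\pi$. If $\pi$ is a Gibbs state, $D(\varrho\|\pi)$ is the excess free energy of $\varrho$ and $w_\pi(\cN)$ is the work cost of $\cN$ in the model of \cite{FaistRenner}, both in units of temperature.

\begin{theorem}\label{th:master}
Let $0<\delta<1$ and let $\pi\in\cD(\A)$ have full rank. To each channel $\cN$ on $\A$ one can assign a channel $\hN$ with
\[ r_K(\hN)\leq Cd/\delta^2,\qquad\hN(\pi)=\cN(\pi), \]
whose Kraus operators are linear combinations of those of $\cN$, in such a way that the following holds. For every $t$, all channels $\cN_1,\ldots,\cN_t$, all choices $\cN_s'\in\{\cN_s,\hN_s\}$ and every $\varrho\in\cD(\A)$,
\[ \big\|\cN_t'\cdots\cN_1'(\varrho)-\cN_t\cdots\cN_1(\varrho)\big\|_1\leq\delta\big(\Sigma+\sqrt\Sigma\big),\quad\text{where}\quad\Sigma=D(\varrho\|\pi)+\sum_{s=1}^tw_\pi(\cN_s). \]
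\end{theorem}

Here $\hN$ depends only on $\cN$, $\pi$ and $\delta$, and not on the sequence in which it will appear.

One may wonder whether the work term in $\Sigma$, and with it the restriction on the controls in Theorem \ref{th:unital}, is really needed. It is: with unrestricted controls the cost grows linearly in $T$, even for a unital channel.

\begin{theorem}\label{th:all}
Let $T\geq1$ be an integer.
\begin{enumerate}
\item[(i)] For every $0<\varepsilon<1$ and every channel $\cN$ on $\A$, there is a channel $\hN$ with $r_K(\hN)\leq CdT\log(2T)/\varepsilon^2$ and $\dist_{\mathrm{all},T}(\hN,\cN)\leq\varepsilon$.
\item[(ii)] There is a universal $\varepsilon_0>0$ with the following property. Let $\A=\C^a\otimes\C^2$ and $\cN=\cR_a\otimes\cI$. Every channel $\hN$ with $\dist_{\mathrm{all},T}(\hN,\cN)\leq\varepsilon_0$ has $r_K(\hN)\geq a\min(a,T)/2$.
\end{enumerate}
\end{theorem}

Since Equation \eqref{eq:telescope} holds for all controls, part (ii) also shows that no improvement of the single-use bound could give Theorem \ref{th:unital} or \ref{th:powers} by way of the triangle inequality.

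Here is the plan of the proof of Theorem \ref{th:master}. We attach to a CP map an operator-valued energy, and we construct a compression that preserves it up to a relative error in trace norm, along with a bilinear estimate in the style of Equation \eqref{eq:SV}. The difficulty lies with the slow modes, whose energy is tiny. After reweighting $2d$ Kraus operators, there turn out to be at most $4d$ of these, out of up to $d^2$ modes. Preserving all matrix elements between them \emph{exactly} costs order $d^2$ linear constraints. We can afford this, because a map of Kraus rank $m\gg d$ has $m^2$ real degrees of freedom within its Kraus span. The remaining matrix elements are handled by Gaussian estimates. Along a process, the error made in one step is then bounded in terms of the entropy produced in that step and of the increment in the variance of the final observable. Both quantities telescope.

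\section{Proofs of the main results}
\label{sec:proofs}

Apart from Gaussian concentration, volumetric bounds on nets and the classical asymptotics of the GUE, the only probabilistic input is the following.

\begin{theorem}[Bandeira, Boedihardjo and van Handel \cite{BBvH}, Corollary 2.2 and Lemma 2.5]\label{th:BBvH}
Let $Z$ be an $N\times N$ complex random matrix, $N\geq2$, with centred jointly Gaussian entries. Set $\sigma(Z)^2=\max(\|\E Z^\dagger Z\|_\infty,\|\E ZZ^\dagger\|_\infty)$ and $v(Z)^2=\sup_{\|M\|_2\leq1}\E|\tr ZM|^2$. Then
\[ \E\|Z\|_\infty\leq C\big(\sigma(Z)+v(Z)\log^{3/2}N\big). \]
\end{theorem}

\subsection{A compression that preserves the energy}

Fix a full-rank state $\pi$. For a Hermiticity-preserving map $\Phi$ and $X,Y\in\cL(\A)$, set
\[ \Gamma_\Phi(X,Y)=\Phi(XX^\dagger)-\Phi(X\sqrt\pi)Y^\dagger-Y\Phi(\sqrt\pi X^\dagger)+Y\Phi(\pi)Y^\dagger,\qquad\cE_\Phi=\tr\Gamma_\Phi . \]
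Both are linear in $\Phi$. If $\Phi$ is CP with Kraus operators $K_i$, then
\begin{equation}\label{eq:energy}
\cE_\Phi(X,Y)=\sum_i\|K_iX-YK_i\sqrt\pi\|_2^2 .
\end{equation}

\begin{definition}
Let $\Phi,\Psi$ be CP maps and $\Delta=\Psi-\Phi$. We call $\Psi$ a \emph{$(\pi,\delta)$-approximation} of $\Phi$ if $\Delta^*(\Id)=0$, $\Delta(\pi)=0$ and, for all $X,Y,X',Y'\in\cL(\A)$,
\begin{align}
\|\Gamma_\Delta(X,Y)\|_1&\leq\delta\,\cE_\Phi(X,Y),\label{eq:a}\\
\big|\tr[Y'^\dagger\Delta(X\sqrt\pi)]\big|&\leq\delta\sqrt{\cE_\Phi(X,Y)\,\cE_\Phi(X',Y')}.\label{eq:b}
\end{align}
\end{definition}

For a channel, Equation \eqref{eq:a} with $Y=0$ is approximation in $(1{\to}1)$-norm. For a unital channel and $\pi=\Id/d$, Equation \eqref{eq:b} optimized over $Y$ and $X'$ is Equation \eqref{eq:SV}.

\begin{proposition}\label{prop:compress}
For every $0<\delta<1$, every CP map $\Phi$ on $\cL(\A)$ has a $(\pi,\delta)$-approximation of Kraus rank at most $Cd/\delta^2$, whose Kraus operators are linear combinations of those of $\Phi$.
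\end{proposition}

We need three lemmas. The first is a non-commutative version of the coherence-reducing reweighting of Cohen et al.\ \cite[Lemma 1]{Cohen}. Powers of positive semidefinite operators are always taken on their support.

\begin{lemma}\label{lem:balance}
Let $\Phi$ be CP with Kraus rank $m\geq2d$. There are Kraus operators $K_1,\ldots,K_m$ for $\Phi$ and weights $\lambda_i\in[0,1]$, with $\lambda_i=1$ for $i\leq m-2d$, such that the following holds. Put
\[ L_i=\sqrt{\lambda_i}K_i,\quad Q=\sum_iL_i^\dagger L_i,\quad P=\sum_iL_i\pi L_i^\dagger,\quad A_i=L_iQ^{-1/2},\quad B_i=P^{-1/2}L_i\sqrt\pi . \]
Then the Gram matrices $\alpha=(\tr A_i^\dagger A_j)_{ij}$ and $\beta=(\tr B_i^\dagger B_j)_{ij}$ satisfy $\alpha,\beta\leq\Id$.
\end{lemma}

\begin{proof}
Start from any $m$ Kraus operators. For an $m\times m$ matrix $W$, let $Q_W=\sum_{ij}W_{ij}K_i^\dagger K_j$ and $P_W=\sum_{ij}W_{ij}K_j\pi K_i^\dagger$, which are positive semidefinite when $W$ is. For $\eta>0$, the function
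\[ W\mapsto\log\det W-\log\det(Q_W+\eta\Id)-\log\det(P_W+\eta\Id) \]
tends to $-\infty$ as $W$ becomes singular, so it has a maximizer $W_\eta$ on $\{0<W\leq\Id\}$. Its gradient is $W^{-1}-M_\eta(W)$, where $M_\eta(W)\geq0$ is defined by
\[ \forall\ Z,\quad\tr[M_\eta(W)Z]=\tr[(Q_W+\eta\Id)^{-1}Q_Z]+\tr[(P_W+\eta\Id)^{-1}P_Z]. \]
Let $\Theta$ be the gradient at $W_\eta$. All negative semidefinite directions are feasible there, so $\Theta\geq0$. The direction $\Id-W_\eta$ is feasible too, so $\tr\Theta(\Id-W_\eta)\leq0$ and hence $\Theta(\Id-W_\eta)=0$. It follows that
\[ 0\leq W_\eta^{1/2}M_\eta(W_\eta)W_\eta^{1/2}=\Id-\Theta\leq\Id . \]
This matrix acts as the identity on the range of $\Id-W_\eta$, and its trace is at most $2d$. Thus $\rank(\Id-W_\eta)\leq2d$.

Let $W$ be a limit point of $W_\eta$ as $\eta\to0$. Then $\rank(\Id-W)\leq2d$. Since $M_\eta$ is decreasing in $\eta$, we also have $W^{1/2}M_\eta(W)W^{1/2}\leq\Id$ for every $\eta>0$. Rotate the Kraus operators so that $W$ is diagonal with non-increasing entries $\lambda_i$. The last inequality then says that, for every unit vector $z$ and $L_z=\sum_iz_iL_i$,
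\[ \|L_z(Q+\eta\Id)^{-1/2}\|_2^2+\|(P+\eta\Id)^{-1/2}L_z\sqrt\pi\|_2^2\leq1 . \]
Letting $\eta\to0$ gives $\|\sum_iz_iA_i\|_2^2+\|\sum_iz_iB_i\|_2^2\leq1$.
\end{proof}

From now on, $G$ denotes a standard Gaussian vector in the real space of Hermitian $n\times n$ matrices with the norm $\|\cdot\|_2$, so that $\E G_{ij}\overline{G_{kl}}=\delta_{ik}\delta_{jl}$. The second lemma adapts Rothvoss's partial colouring argument \cite{Rothvoss} from the cube to the positive semidefinite cone. Partial colouring has been applied to graph sparsification in \cite{RR,LWZ}.

\begin{lemma}\label{lem:colour}
There are universal constants $c>0$ and $n_0$ such that the following holds for $n\geq n_0$. Let $p$ be a seminorm on Hermitian $n\times n$ matrices, and $\cZ$ a real subspace of codimension at most $cn^2$. Then there is $H\in\cZ$ with
\[ \Id+H\geq0,\qquad\dim\ker(\Id+H)\geq cn,\qquad p(H)\leq8\E p(G)/\sqrt n . \]
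\end{lemma}

\begin{proof}
Put $g=G/\sqrt n$, and measure distances between Hermitian matrices in $\|\cdot\|_2$. For large $n$ we have $\E\|g\|_\infty\leq3$. By the semicircle law, a fixed proportion of the eigenvalues of $g$ lie below $-3/2$ with high probability. So there is a universal $\kappa>0$ such that, with probability tending to $1$,
\begin{equation}\label{eq:far}
\dist\big(g,\{H\geq-\Id\}\big)\geq\kappa\sqrt n .
\end{equation}
Choose $0<c<1$ with $\sqrt{12c}<\kappa/2$ and $2c\log97<\kappa^2/8$. Let $k=\lfloor cn\rfloor$ and
\[ \cK=\{H\in\cZ\ :\ p(H)\leq8\E p(g),\ \|H\|_\infty\leq24\}. \]

For an isometry $J:\C^k\to\C^n$, the space $\cZ_J=\{H\in\cZ:HJ=0\}$ has codimension at most $3cn^2$. The orthogonal projection $g_J$ of $g$ onto it satisfies $\E\|g-g_J\|_2^2\leq3cn$. By Jensen's inequality, $\E p(g_J)\leq\E p(g)$ and $\E\|g_J\|_\infty\leq3$. Markov's inequality now shows that $\dist(g,\cK\cap\cZ_J)\leq\sqrt{12cn}$ with probability at least $1-\frac14-\frac18-\frac18=\frac12$. This distance is an $n^{-1/2}$-Lipschitz function of $G$, so
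\begin{equation}\label{eq:near}
\dist(g,\cK\cap\cZ_J)<\kappa\sqrt n
\end{equation}
except with probability at most $e^{-\kappa^2n^2/8}$. The isometries have a $1/48$-net in operator norm with at most $97^{2kn}$ elements. By the choice of $c$, for large $n$ we can fix $g$ satisfying Equation \eqref{eq:far}, and Equation \eqref{eq:near} for all $J$ in the net.

Let $H$ be the point of the compact convex set $\cK\cap\{H\geq-\Id\}$ closest to $g$. Suppose that $F=\ker(\Id+H)$ has dimension at most $k$. Take an isometry $J_0$ whose range contains $F$, and $J$ in the net with $\|J-J_0\|_\infty\leq1/48$. By Equations \eqref{eq:far} and \eqref{eq:near}, some $H'\in\cK\cap\cZ_J$ is strictly closer to $g$ than $H$ is. Since $\|H'J_0\|_\infty\leq1/2$, the compression of $\Id+H'$ to $F$ is positive definite. Taking a Schur complement, we get $(1-\theta)(\Id+H)+\theta(\Id+H')\geq0$ for small $\theta>0$. So $(1-\theta)H+\theta H'$ is feasible and closer to $g$ than $H$, a contradiction.
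\end{proof}

For the third lemma, consider tuples $R=(R_1,\ldots,R_m)$ of $d\times d$ matrices, or of column vectors in $\C^d$, with inner product $\langle R,S\rangle=\sum_i\tr R_i^\dagger S_i$. An operator $O\in\cL(\A)$ acts on them by $(OS)_i=OS_i$. A Hermitian $n\times n$ matrix $H$ with $n\leq m$, padded with zeros, acts by $(HS)_i=\sum_jH_{ij}S_j$. Define
\[ \Omega_H(S,R)=\sum_{ij}H_{ij}S_jR_i^\dagger,\qquad\text{so that}\qquad\tr[O\,\Omega_H(S,R)]=\langle R,OHS\rangle . \]
We have
\begin{equation}\label{eq:Omega}
\|\Omega_H(S,R)\|_1\leq\|H\|_\infty\|S\|\|R\|,\qquad\E\|\Omega_G(S,R)\|_2^2=\sum_{i,j\leq n}\|S_jR_i^\dagger\|_2^2\leq\|S\|^2\|R\|^2 .
\end{equation}
For two spaces $\cX,\cY$ of tuples, let $p_{\cX,\cY}(H)$ be the supremum of $\|\Omega_H(S,R)\|_1$ over $S$ and $R$ in their unit balls. This is a seminorm in $H$, and it is symmetric in $\cX,\cY$.

\begin{lemma}\label{lem:net}
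(i) Let $F(H,x)$ be a seminorm in $H$ and a seminorm in $x\in\C^k$, with $F(H,x)\leq\|H\|_2\|x\|$. Then
\[ \Big(\E\sup_{\|x\|\leq1}F(G,x)^2\Big)^{1/2}\leq2\sup_{\|x\|\leq1}\E F(G,x)+C\sqrt k . \]
(ii) Let $\cX,\cY$ be spaces of tuples of dimension at most $8d$. Then, for every fixed $S$,
\[ \E\sup_{R\in\cY,\,\|R\|\leq1}\|\Omega_G(S,R)\|_1^2\leq Cd\|S\|^2,\qquad\text{and}\qquad\E p_{\cX,\cY}(G)\leq C\sqrt d . \]
\end{lemma}

\begin{proof}
By Gaussian concentration and a union bound, any nonnegative $1$-Lipschitz functions $F_1,\ldots,F_N$ of $G$ satisfy
\begin{equation}\label{eq:max}
\big(\E\max_jF_j^2\big)^{1/2}\leq\max_j\E F_j+C\sqrt{\log(2N)} .
\end{equation}
The supremum in (i) is at most twice the maximum over a $1/2$-net of the unit sphere, of size at most $5^{2k}$. This proves (i). For unit tuples $S,R$, Equation \eqref{eq:Omega} gives $\E\|\Omega_G(S,R)\|_1\leq\sqrt d$. Applying (i) in the variable $R$, and then again in the variable $S$, proves (ii).
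\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compress}]
Suppose that $m=r_K(\Phi)\geq C_0d$, with $C_0$ a large universal constant. Steps 1 to 4 construct a $(\pi,C\sqrt{d/m})$-approximation of Kraus rank at most $(1-c/2)m$. We use the notation of Lemma \ref{lem:balance} and put $n=m-2d\geq m/2$.

\smallskip
\emph{Step 1: there are few slow modes.} Define the tuples $u(X)=(L_iX)_i$ and $v(Y)=(YL_i\sqrt\pi)_i$, and let $\cU$ and $\cV$ be the ranges of $u$ and $v$. Since $\lambda_i\leq1$,
\begin{equation}\label{eq:dominate}
\|u(X)-v(Y)\|^2\leq\cE_\Phi(X,Y).
\end{equation}
The operators $\sum_iA_i^\dagger A_i$ and $\sum_iB_iB_i^\dagger$ are projectors. Hence $\tr\alpha,\tr\beta\leq d$, and the maps $X\mapsto(A_iX)_i$ and $Y\mapsto(YB_i)_i$ are partial isometries onto $\cU$ and $\cV$. The orthogonal projection from $\cU$ to $\cV$ therefore has the same nonzero singular values as $X\mapsto\sum_iA_iXB_i^\dagger$. The sum of their squares is
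\[ \Big\|\sum_iA_i\otimes\overline{B_i}\Big\|_2^2=\tr(\alpha\beta)\leq d , \]
so at most $4d$ of them exceed $1/2$. Let $\cU_0\subset\cU$ and $\cV_0\subset\cV$ be spanned by the corresponding singular vectors, and let $\cU_1,\cV_1$ be their orthogonal complements in $\cU,\cV$.

The space $\cS=\cU_0+\cV_0$ has dimension at most $8d$ and is orthogonal to $\cU_1+\cV_1$. Moreover, $|\langle v_1,u_1\rangle|\leq\frac12\|u_1\|\|v_1\|$ for $u_1\in\cU_1$, $v_1\in\cV_1$. Decompose $u\in\cU$ and $v\in\cV$ as $u_0+u_1$ and $v_0+v_1$, and put $s=u_0-v_0\in\cS$. Then $\|u-v\|^2\geq\|s\|^2+\frac12\|u_1\|^2+\frac12\|v_1\|^2$, whence
\begin{equation}\label{eq:split}
u-v=s+u_1-v_1,\qquad\|s\|+\|u_1\|+\|v_1\|\leq\sqrt5\,\|u-v\| .
\end{equation}

\emph{Step 2: a Gaussian estimate.} We claim that the seminorm
\[ p=\max\big(p_{\cS,\cS},\ p_{\cU,\cU},\ p_{\cS,\cU},\ p_{\cS,\cV},\ p_{\cU,\cV}\big) \]
satisfies $\E p(G)\leq C\sqrt d$. For $p_{\cS,\cS}$, this is Lemma \ref{lem:net}(ii).

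Let $\cW=\{(A_ix)_i:x\in\C^d\}$, a space of dimension at most $d$. Write $R^{(k)}$ for the tuple of $k$-th columns of $R$. Then $\Omega_H(S,R)=\sum_k\Omega_H(S^{(k)},R^{(k)})$, and $R^{(k)}\in\cW$ whenever $R\in\cU$. By Cauchy--Schwarz, $p_{\cU,\cU}\leq p_{\cW,\cW}$, which is covered by Lemma \ref{lem:net}(ii). In the same way, for a fixed unit tuple $S$,
\[ \E\sup_{R\in\cU,\,\|R\|\leq1}\|\Omega_G(S,R)\|_1^2\leq\sum_k\E\sup_{r\in\cW,\,\|r\|\leq1}\|\Omega_G(S^{(k)},r)\|_1^2\leq Cd . \]
Lemma \ref{lem:net}(i), applied in the variable $S\in\cS$, then bounds $p_{\cS,\cU}$.

A unit tuple $R\in\cV$ can be written as $(YB_i)_i$ with $\|Y\|_2=1$. With $B=(B_i)_i$, we get
\[ \|\Omega_G(S,R)\|_1=\|\Omega_G(S,B)Y^\dagger\|_1\leq\|\Omega_G(S,B)\|_2 . \]
For a fixed unit $S$, the right-hand side has mean at most $\|B\|\leq\sqrt d$, by Equation \eqref{eq:Omega}. So Lemma \ref{lem:net}(i) bounds $p_{\cS,\cV}$ as well. Finally, taking $S=(A_iX)_i$ with $\|X\|_2\leq1$ shows that
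\[ p_{\cU,\cV}(G)\leq\|Z\|_\infty,\qquad\text{where}\quad Z=\sum_{i,j\leq n}G_{ij}\,A_j\otimes\overline{B_i} . \]
We have $\E Z^\dagger Z\leq\sum_jA_j^\dagger A_j\otimes\overline{\sum_iB_i^\dagger B_i}\leq d\,\Id$, and similarly $\E ZZ^\dagger\leq d\,\Id$. Also $v(Z)^2\leq\|\alpha\|_\infty\|\beta\|_\infty\leq1$, since $v(Z)^2$ is the norm of the Gram matrix of the family $(A_j\otimes\overline{B_i})_{i,j\leq n}$. Theorem \ref{th:BBvH} gives $\E\|Z\|_\infty\leq C\sqrt d$, and the claim follows.

\smallskip
\emph{Step 3: lowering the Kraus rank.} For a Hermitian $n\times n$ matrix $H$, let
\[ \Delta_H(X)=\sum_{i,j\leq n}H_{ij}K_jXK_i^\dagger . \]
Let $\cZ$ be the space of those $H$ for which
\[ \Delta_H^*(\Id)=0,\qquad\Delta_H(\pi)=0,\qquad\langle v_0,Hu_0\rangle=0\ \text{ for all }u_0\in\cU_0,\ v_0\in\cV_0 . \]
Its codimension is at most $2d^2+2(4d)^2=34d^2\leq cn^2$. Lemma \ref{lem:colour} provides $H\in\cZ$ with $p(H)\leq C\sqrt{d/m}$ such that the $m\times m$ matrix $\Id+H$ is positive semidefinite, of rank at most $m-cn$. This is the coefficient matrix of $\Psi=\Phi+\Delta_H$ with respect to $K_1,\ldots,K_m$. So $\Psi$ is CP, with at most $(1-c/2)m$ Kraus operators, all in the span of the $K_i$.

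\smallskip
\emph{Step 4: $\Psi$ is a $(\pi,5p(H))$-approximation of $\Phi$.} Since $L_i=K_i$ for $i\leq n$,
\begin{align*}
\langle u(X'),Hu(X)\rangle&=\tr[X'^\dagger\Delta_H^*(\Id)X]=0,\\
\Omega_H(v(Y),v(Y'))&=Y\Delta_H(\pi)Y'^\dagger=0 .
\end{align*}
Write $u=u(X)$, $v=v(Y)$, $u'=u(X')$, $v'=v(Y')$, and decompose both pairs as in Equation \eqref{eq:split}. We have $\Gamma_{\Delta_H}(X,Y)=\Omega_H(u-v,u-v)$. Expanding gives nine terms. One is $\Omega_H(v_1,v_1)=0$, and the others are controlled by $p$. Hence
\[ \|\Gamma_{\Delta_H}(X,Y)\|_1\leq5p(H)\|u-v\|^2 . \]
Next, the two identities above and the constraint $\langle v_0',Hu_0\rangle=0$ give
\[ \tr[Y'^\dagger\Delta_H(X\sqrt\pi)]=\langle v',Hu\rangle=\langle v_1',Hu_1\rangle+\langle v_1',Hs\rangle-\langle s',Hu_1\rangle , \]
which has modulus at most $5p(H)\|u-v\|\|u'-v'\|$. By Equation \eqref{eq:dominate}, this proves Equations \eqref{eq:a} and \eqref{eq:b}.

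\smallskip
\emph{Step 5: iteration.} If $\Psi$ is a $(\pi,\delta_1)$-approximation of $\Phi$, then $\cE_\Psi\leq(1+\delta_1)\cE_\Phi$ by Equation \eqref{eq:a}. A $(\pi,\delta_2)$-approximation of $\Psi$ is thus a $(\pi,(1+\delta_1)(1+\delta_2)-1)$-approximation of $\Phi$. Repeat Steps 1 to 4 as long as the Kraus rank exceeds $C_1d/\delta^2$, where $C_1\geq C_0$. The successive ranks $m_j$ decrease geometrically, so the errors $\delta_j\leq C\sqrt{d/m_j}$ sum to at most $C\delta/\sqrt{C_1}$. For $C_1$ large this is at most $\delta/2$, and the total error is at most $e^{\delta/2}-1\leq\delta$.
\end{proof}

\subsection{From one step to many}

\begin{proposition}\label{prop:propagate}
Let $0<\delta\leq1/2$. Let $\cN_1,\ldots,\cN_t$ be channels and $\pi_1,\ldots,\pi_{t+1}$ full-rank states with $\cN_s(\pi_s)\leq e^{w_s}\pi_{s+1}$. For each $s$, let $\cN_s'$ be a $(\pi_s,\delta)$-approximation of $\cN_s$. Then, for every state $\varrho$,
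\[ \big\|\cN_t'\cdots\cN_1'(\varrho)-\cN_t\cdots\cN_1(\varrho)\big\|_1\leq6\delta\big(\Sigma+\sqrt\Sigma\big),\quad\text{where}\quad\Sigma=D(\varrho\|\pi_1)+\sum_{s=1}^tw_s . \]
\end{proposition}

The link between energy and entropy is the following variant of the recoverability inequalities of Fawzi and Renner \cite{FawziRenner} and Wilde \cite{Wilde}. We prove it by Wilde's interpolation method.

\begin{lemma}\label{lem:entropy}
Let $\cM$ be a channel, $\pi$ a full-rank state and $\varrho$ a state. There are $X,Y\in\cL(\A)$ with $XX^\dagger=\varrho$ and
\[ \cE_\cM(X,Y)\leq D(\varrho\|\pi)-D\big(\cM(\varrho)\|\cM(\pi)\big). \]
\end{lemma}

\begin{proof}
Call the right-hand side $\xi$. Put $\sigma=\cM(\varrho)$ and $\omega=\cM(\pi)$, so that the support of $\sigma$ is contained in that of $\omega$. The function
\[ f(z)=\tr\big[\varrho^{1-z}\,\cM^*(\sigma^z\omega^{-z})\,\pi^z\big] \]
is entire and bounded on the strip $0\leq\mathrm{Re}\,z\leq1/2$. On the imaginary axis $|f|\leq1$, because $\cM^*$ contracts the operator norm. If $\Pi$ is the support projector of $\sigma$, then $0\leq\cM^*(\Pi)\leq\Id$ and $\tr\varrho\cM^*(\Pi)=1$, so $\cM^*(\Pi)$ acts as the identity on the support of $\varrho$. It follows that $f(0)=1$ and $f'(0)=-\xi$.

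Let $\mu=\sup_y|f(1/2+iy)|$, over real $y$. The three-lines theorem gives $|f(x)|\leq\mu^{2x}$ for $0<x<1/2$. Letting $x\to0$, we get $\mu\geq e^{-\xi/2}$. Now take
\[ X=\varrho^{1/2+iy}\pi^{-iy},\qquad Y=e^{i\phi}\sigma^{1/2+iy}\omega^{-1/2-iy}. \]
Then $XX^\dagger=\varrho$, $Y\omega Y^\dagger=\sigma$, and $\cE_\cM(X,Y)=2-2\,\mathrm{Re}[e^{i\phi}f(1/2+iy)]$. The infimum over $y$ and $\phi$ is $2-2\mu\leq\xi$. These pairs $(X,Y)$ form a bounded set, so the infimum is attained on its closure.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:propagate}]
Put $\Delta_s=\cN_s'-\cN_s$. For $\theta\in[0,1]$, the map $\cM_s=\cN_s+\theta\Delta_s$ is a channel with $\cM_s(\pi_s)=\cN_s(\pi_s)$. Energies at step $s$ are taken with respect to $\pi_s$. By Equation \eqref{eq:a}, $\cE_{\cN_s}\leq2\cE_{\cM_s}$.

Fix a Hermitian $O$ with $\|O\|_\infty\leq1$. Evolve the state forwards and the observable backwards:
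\[ \varrho_0=\varrho,\quad\varrho_s=\cM_s(\varrho_{s-1}),\qquad O_t=O,\quad O_{s-1}=\cM_s^*(O_s). \]
Then $\|O_s\|_\infty\leq1$ for all $s$, and
\begin{equation}\label{eq:derivative}
\frac{\mathrm d}{\mathrm d\theta}\tr[O\varrho_t]=\sum_{s=1}^t\tr[O_s\Delta_s(\varrho_{s-1})].
\end{equation}
Define
\[ e_s=D(\varrho_{s-1}\|\pi_s)-D(\varrho_s\|\cM_s(\pi_s)),\qquad b_s=\tr[\varrho_sO_s^2]-\tr[\varrho_{s-1}O_{s-1}^2]. \]
By operator monotonicity of the logarithm, $D(\varrho_s\|\cM_s(\pi_s))\geq D(\varrho_s\|\pi_{s+1})-w_s$. Both sums therefore telescope:
\begin{equation}\label{eq:sums}
\sum_se_s\leq\Sigma,\qquad\sum_sb_s\leq1 .
\end{equation}

Fix $s$. Lemma \ref{lem:entropy} gives $X,Y$ with $XX^\dagger=\varrho_{s-1}$ and $\cE_{\cM_s}(X,Y)\leq e_s$. If $(M_i)_i$ is any Kraus family for $\cM_s$, expanding the squares shows that
\begin{equation}\label{eq:variance}
b_s=\sum_i\|(O_sM_i-M_iO_{s-1})X\|_2^2 .
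\end{equation}
We have the Leibniz rule
\[ M_iO_{s-1}X-O_sYM_i\sqrt{\pi_s}=(M_iO_{s-1}-O_sM_i)X+O_s(M_iX-YM_i\sqrt{\pi_s}), \]
so Equation \eqref{eq:energy} gives $\cE_{\cM_s}(O_{s-1}X,O_sY)^{1/2}\leq\sqrt{b_s}+\sqrt{e_s}$. Since $\Delta_s(\pi_s)=0$, the definition of $\Gamma$ yields
\[ \tr[O_s\Delta_s(\varrho_{s-1})]=\tr[O_s\Gamma_{\Delta_s}(X,Y)]+2\,\mathrm{Re}\tr\big[(O_sY)^\dagger\Delta_s(X\sqrt{\pi_s})\big]. \]
Apply Equation \eqref{eq:a} to the first term, and Equation \eqref{eq:b} with $(X',Y')=(O_{s-1}X,O_sY)$ to the second. We obtain
\[ |\tr[O_s\Delta_s(\varrho_{s-1})]|\leq2\delta e_s+4\delta\sqrt{e_s}\big(\sqrt{b_s}+\sqrt{e_s}\big)=6\delta e_s+4\delta\sqrt{e_sb_s}. \]
By Equation \eqref{eq:sums} and Cauchy--Schwarz, the derivative \eqref{eq:derivative} has modulus at most $6\delta\Sigma+4\delta\sqrt\Sigma$. It remains to integrate over $\theta$ and to maximize over $O$.
\end{proof}

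\begin{proof}[Proof of Theorem \ref{th:master}]
Let $\hN$ be a $(\pi,\delta/6)$-approximation of $\cN$, as given by Proposition \ref{prop:compress}. It is trace preserving and agrees with $\cN$ on $\pi$. Each channel is also a $(\pi,\delta/6)$-approximation of itself. So Proposition \ref{prop:propagate} applies, with $\pi_s=\pi$ and $w_s=w_\pi(\cN_s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unital}]
Take $\pi=\Id/d$ in Theorem \ref{th:master}, and leave the controls uncompressed. Unital channels have $w_\pi=0$, so $\Sigma\leq\log d$. Choose $\delta=\varepsilon/(\log d+\sqrt{\log d})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:powers}]
With $\gamma=T/(T+1)$, take
\[ \pi=(1-\gamma)\sum_{s\geq0}\gamma^s\cN^s(\Id/d). \]
Then $\pi\geq\Id/(d(T+1))$ and $\cN(\pi)\leq\pi/\gamma$, so that $w_\pi(\cN)\leq1/T$. For $t\leq T$ we get $\Sigma\leq\Sigma_0=1+\log(d(T+1))$. Apply Theorem \ref{th:master} with $\delta=\varepsilon/(2\Sigma_0)$.
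\end{proof}

\subsection{Unrestricted controls}

With arbitrary controls the entropy production can grow linearly in time, but the variances $b_s$ still sum to at most $1$. This gives an error growing like $\sqrt T$, as in the standard quantum limit of noisy metrology \cite{DM}.

\begin{proof}[Proof of Theorem \ref{th:all}(i)]
Let $\cN$ have Kraus rank $m\geq C_0d$ and Kraus operators $K_1,\ldots,K_m$. Here we take $n=m$. Let $V:x\mapsto(K_ix)_i$ be the associated isometry into $\C^d\otimes\C^m$, and $\cW$ its range. With $\eta=T^{-1/2}$, define the seminorm
\[ q(H)=\sup\left\{\frac{|\langle Vx,HS\rangle|}{\|S\|+\eta}\ :\ S=OVx-Vx',\ \ \|x\|,\|x'\|,\|O\|_\infty\leq1\right\}. \]
Approximate $x,x'$ by points $x_0,x_0'$ of an $\eta$-net of the unit ball, of size at most $(3/\eta)^{2d}$. Whatever $O$ is, $S_0=OVx_0-Vx_0'$ lies in $\C^d\otimes F$, for a subspace $F\subset\C^m$ of dimension at most $2d$ that depends only on $x_0,x_0'$. Moreover, $\|S_0\|\leq\|S\|+2\eta$ and $|\langle Vx,H(S-S_0)\rangle|\leq2\eta\,p_{\cW,\cW}(H)$. Writing $\Pi_F$ for the projector onto $F$, we deduce that
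\[ q(H)\leq2p_{\cW,\cW}(H)+2\max_F\|(\Id\otimes\Pi_FH)V\|_\infty . \]
Since $\E G\Pi_FG\leq2d\,\Id$, Lemma \ref{lem:net}(i) gives $\E\|(\Id\otimes\Pi_FG)V\|_\infty\leq C\sqrt d$ for each $F$. By Equation \eqref{eq:max} and Lemma \ref{lem:net}(ii), $\E q(G)\leq C\sqrt{d\log(2T)}$. Apply Lemma \ref{lem:colour} with the constraint $\Delta_H^*(\Id)=0$. We obtain a channel $\cN'=\cN+\Delta_H$ of Kraus rank at most $(1-c)m$, with $q(H)\leq C\sqrt{d\log(2T)/m}$.

Consider a process with at most $T$ uses of the channel and arbitrary controls, and interpolate between $\cN$ and $\cN'$ as in the proof of Proposition \ref{prop:propagate}. The controls contribute nothing to Equation \eqref{eq:derivative}. The $b_s$ are still nonnegative, with sum at most $1$. At a use of the channel, the constraint on $H$ gives, for each unit vector $x$,
\[ \tr[O_s\Delta_H(\ketbra xx)]=\langle Vx,H(O_sVx-VO_{s-1}x)\rangle . \]
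The operators $\sqrt{1-\theta}K_i$ are part of a Kraus family for $(1-\theta)\cN+\theta\cN'$. Averaging over the eigenvectors of $\varrho_{s-1}$ and using Equation \eqref{eq:variance}, we find
\[ |\tr[O_s\Delta_H(\varrho_{s-1})]|\leq q(H)\big(\sqrt{b_s/(1-\theta)}+\eta\big). \]
Summing over the uses and integrating over $\theta$ gives
\[ \dist_{\mathrm{all},T}(\cN',\cN)\leq3\sqrt T\,q(H)\leq C\sqrt{dT\log(2T)/m}. \]
Iterate as long as the Kraus rank exceeds $C_1dT\log(2T)/\varepsilon^2$. The errors are dominated by a geometric series, whose sum is at most $\varepsilon$ for $C_1$ large.
\end{proof}

For the lower bound, the noiseless qubit serves as a counter that accumulates a small bias. This idea comes from the work of Aaronson and Drucker on advice coins \cite{AD}. Some care is needed, because $\hN$ is not assumed to leave the qubit alone.

\begin{proof}[Proof of Theorem \ref{th:all}(ii)]
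Suppose that $\dist_{\mathrm{all},T}(\hN,\cN)\leq\varepsilon\leq1/8$, and let $m=r_K(\hN)$. Define maps on $\cL(\C^a)$ by
\[ \Theta(X)=(\Id\otimes\bra0)\,\hN(X\otimes\ketbra01)\,(\Id\otimes\ket1),\qquad\Xi=\Theta-\cR_a . \]
Fix a state $\psi$ on $\C^a$, and a unitary $U$ on $\C^a$ such that $\zeta=\tr U/a$ satisfies $|1-\zeta|\leq1/(4T)$. Let $\mathcal P$ be the channel that appends $\psi$ to the qubit. Let $\mathcal Q$ be the channel that applies the unitary $U\otimes\ketbra00+\Id\otimes\ketbra11$ and then discards $\C^a$. Consider the qubit channels $\Lambda=\mathcal Q\cN\mathcal P$ and $\widehat\Lambda=\mathcal Q\hN\mathcal P$, and let $\|\cdot\|$ be the norm induced by the trace norm on all $2\times2$ matrices.

Using $\mathcal P\mathcal Q$ as the control, we get $\|\widehat\Lambda^t-\Lambda^t\|\leq2\varepsilon$ for $t\leq T$. The channel $\Lambda$ multiplies the two off-diagonal entries by $\zeta$ and $\bar\zeta$. So $\|\Lambda^t-\cI\|\leq1/4$ and $\|\widehat\Lambda^t-\cI\|\leq1/2$ for $t\leq T$. In the identity
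\[ \widehat\Lambda^T-\Lambda^T=\sum_{s=0}^{T-1}\widehat\Lambda^s(\widehat\Lambda-\Lambda)\Lambda^{T-1-s}, \]
each term therefore differs from $\widehat\Lambda-\Lambda$ by at most $\frac34\|\widehat\Lambda-\Lambda\|$. It follows that $\|\widehat\Lambda-\Lambda\|\leq8\varepsilon/T$. Evaluating on $\ketbra01$, we obtain
\[ |\tr[U\,\Xi(\psi)]|\leq8\varepsilon/T . \]

Put $\nu(O)=\|O\|_\infty+\sqrt{T/a}\,\|O\|_2$. The last bound applies to $U=\Id$. It also applies to $U=\sqrt{\Id-O^2}\pm iO$ when $O$ is Hermitian and traceless with $\nu(O)\leq1/2$, since then $0\leq1-\zeta\leq\|O\|_2^2/a\leq1/(4T)$. Subtracting the two cases gives $|\tr[O\,\Xi(\psi)]|\leq8\varepsilon/T$ for such $O$. Now split a general $O$ into a scalar and two traceless Hermitian parts, and write $\ketbra ij$ as a combination of four states. We conclude that
\begin{equation}\label{eq:test}
\forall\ O\in\cL(\C^a),\ \forall\ i,j,\quad|\tr[O\,\Xi(\ketbra ij)]|\leq C\varepsilon\,\nu(O)/T .
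\end{equation}

Let $k=\min(a,T)$. The $ak\times ak$ matrix $\sum_{i,j\leq k}\Theta(\ketbra ij)\otimes\ketbra ij$ has rank at most $m$, since each Kraus operator of $\hN$ contributes a term of rank at most one. The same matrix built from $\cR_a$ is $\Id/a$. Let $\Pi=\sum_{i,j\leq k}\Pi_{ij}\otimes\ketbra ij$ be the orthogonal projector onto the kernel of the former. Then $\|\Pi_{ij}\|_\infty\leq1$ and $\sum_{ij}\|\Pi_{ij}\|_2\leq k\sqrt{ak}$. By Equation \eqref{eq:test},
\[ k-\frac ma\leq\frac{\tr\Pi}a=\Big|\sum_{i,j\leq k}\tr[\Pi_{ji}\,\Xi(\ketbra ij)]\Big|\leq C\varepsilon k\left(\frac kT+\sqrt{\frac kT}\right)\leq2C\varepsilon k . \]
For $\varepsilon$ below a universal constant, this forces $m\geq ak/2$.
\end{proof}

\section{Consequences and applications}
\label{sec:applications}

\subsection{Markovian dynamics with few jump operators}

Given a CP map $\Phi$ and a Hamiltonian $h(t)$, consider the Lindblad generator
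\[ \mathcal G^\Phi_t(X)=\Phi(X)-\tfrac12\big(\Phi^*(\Id)X+X\Phi^*(\Id)\big)-i[h(t),X]. \]
Its jump operators are the Kraus operators of $\Phi$. We take $h$ piecewise constant, with finitely many pieces in any bounded interval.

\begin{theorem}\label{th:lindblad}
Let $0<\varepsilon<1$, let $\Phi$ be a CP map on $\cL(\A)$, and let $\pi$ be a state with smallest eigenvalue $\lambda>0$. There is a CP map $\Psi$ with $r_K(\Psi)\leq Cd\log^2(1/\lambda)/\varepsilon^2$ with the following property. For every $h$ such that $\mathcal G^\Phi_t(\pi)=0$ for all $t$, the evolutions generated by $\mathcal G^\Phi_t$ and $\mathcal G^\Psi_t$ are $\varepsilon$-close in $(1{\to}1)$-norm at all times.
\end{theorem}

\begin{proof}
Let $\Psi$ be a $(\pi,\delta)$-approximation of $\Phi$ given by Proposition \ref{prop:compress}. On an interval where $h$ is constant, take a small time step $\tau$ and $K=e^{-i\tau h}(\Id-\tau\Phi^*(\Id))^{1/2}$. The maps
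\[ \cN_\tau=\tau\Phi+K\cdot K^\dagger=\cI+\tau\mathcal G_t^\Phi+O(\tau^2),\qquad\cN_\tau'=\tau\Psi+K\cdot K^\dagger=\cI+\tau\mathcal G_t^\Psi+O(\tau^2) \]
are channels, and $w_\pi(\cN_\tau)=O(\tau^2)$. Since $\cE_{\cN_\tau}\geq\tau\cE_\Phi$, the second is a $(\pi,\delta)$-approximation of the first. Apply Proposition \ref{prop:propagate} up to a fixed time and let $\tau\to0$. The total work tends to $0$, so the error is at most $6\delta(\Sigma+\sqrt\Sigma)$ with $\Sigma=\log(1/\lambda)\geq\log2$. It suffices to take $\delta$ of order $\varepsilon/\Sigma$.
\end{proof}

If $\Phi(\Id)=\Phi^*(\Id)$, for example if the jump operators are Hermitian, then $\pi=\Id/d$ is stationary for every $h$. Order $d\log^2d/\varepsilon^2$ jump operators then reproduce the noise for all times and under all such drivings. If instead $\pi$ is a stationary Gibbs state of $N$ qubits, at fixed temperature and with energies of order $N$, then order $2^NN^2/\varepsilon^2$ jump operators suffice, compared with up to $4^N$.

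\subsection{Arbitrary processes known in advance}

If the compression may depend on the position in the sequence, neither unitality nor a time limit is needed.

\begin{theorem}\label{th:sequence}
Let $0<\varepsilon<1$ and let $\cN_1,\cN_2,\ldots$ be any sequence of channels on $\A$. There are channels $\cN_1',\cN_2',\ldots$, each of Kraus rank at most $Cd\log^2d/\varepsilon^2$ and with $\cN_s'$ depending only on $\varepsilon$ and $\cN_1,\ldots,\cN_s$, such that
\[ \forall\ t\geq1,\quad\|\cN_t'\cdots\cN_1'-\cN_t\cdots\cN_1\|_{1\to1}\leq\varepsilon . \]
\end{theorem}

\begin{proof}
Take $\pi_1=\Id/d$ and $\pi_{s+1}=(1-2^{-s})\cN_s(\pi_s)+2^{-s}\Id/d$. We may use $w_s=-\log(1-2^{-s})$, so $\Sigma\leq\log d+2$. Combine Propositions \ref{prop:compress} and \ref{prop:propagate}.
\end{proof}

So the lower bound in Theorem \ref{th:all} relies on the compressed channel being fixed before the controls are chosen.

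\subsection{Workspace and data hiding}

Suppose that the experimenter has a noiseless workspace $\C^k$, and may apply unital controls to $\A\otimes\C^k$. For a unital $\cN$, apply Theorem \ref{th:unital} to $\cN\otimes\cI$. The construction stays within the span of the Kraus operators, so the result has the form $\hN\otimes\cI$, with
\[ r_K(\hN)\leq Cdk\log^2(dk)/\varepsilon^2 . \]
On the other hand, let $\chi$ and $\widehat\chi$ be the Choi states of $\cN$ and $\hN$. Testing with the support projector of $\widehat\chi$ gives $\|\chi-\widehat\chi\|_1\geq2(1-r_K(\hN)\|\chi\|_\infty)$, as in the data hiding construction of \cite{LW}. Thus, whenever $\|\chi\|_\infty\ll\varepsilon^2/(dk\log^2(dk))$, one use on half of a maximally entangled state tells the two channels apart almost perfectly. Yet any experiment with unital controls and a $k$-dimensional workspace, however long, ends in states that are $\varepsilon$-close.

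\section{Discussion}
\label{sec:discussion}

The compression found in \cite{LW} for a single use extends, at a polylogarithmic price in the dimension, to unital processes of any length and to polynomially many iterations of any channel. It does not extend to an experimenter who can keep resetting part of the system. We do not know whether the factor $\log^2d$ in Theorem \ref{th:unital} is needed. Removing the linear term $\delta\Sigma$ from Theorem \ref{th:master} would already reduce it to $\log d$. That term comes from using $\|O_s\|_\infty\leq1$ where one would like to use only the variance $b_s$.

\smallskip
It is also open whether the dependence on $T$ can be removed from Theorem \ref{th:powers}. Theorem \ref{th:master} removes it for channels with a stationary state whose eigenvalues are not too small, and Theorem \ref{th:sequence} removes it if the compression may vary with time. A counterexample would presumably involve many widely separated time scales.

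\smallskip
Finally, these are existence results. Each round of the construction projects a Gaussian matrix onto a convex set, but we do not know how to evaluate efficiently the seminorm that defines this set. It would be useful to have an algorithm running in time polynomial in $d$.

\end{document}
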